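# The Exact Minimax Error of Bayesian Coresets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces the log-likelihood of a large dataset by a sparse nonnegative combination of its terms. Campbell and Broderick (2018) introduced greedy iterative geodesic ascent (GIGA) to build one, and bounded its error using four geometric constants of the data. We sharpen their bound to an explicit recursion and prove that the result is exactly the minimax error. At every coreset size, no construction has a better worst-case guarantee in those constants, even by a constant factor and with unlimited computation. The coreset size certified by the new bound can be exponentially smaller than before. The converse rests on a rearrangement lemma that turns any combination of vectors from a random spherical code into a sequential one of no greater weight. We also determine the exact guarantee of warm-started GIGA, and bound its error on randomly signed vectors without any condition number.

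## 1. Introduction

The cost of posterior sampling grows with the number of observations. Bayesian coresets (Huggins et al., 2016) reduce this cost by running inference on a few weighted data points. When log-likelihoods are viewed as vectors in a Hilbert space (Campbell and Broderick, 2019), choosing the weights becomes a sparse approximation problem.

GIGA (Campbell and Broderick, 2018) adds one point per iteration and keeps the overall scale optimal. Its guarantee has a slow initial phase, governed by a constant $\tau$, followed by geometric decay, governed by a constant $\epsilon$. That analysis leaves open how long the slow phase must last, and whether reoptimizing the weights or searching over all subsets would give a better guarantee.

We answer both questions. Theorem 3.1 gives a new bound for GIGA and shows that it equals the worst-case error of the best coreset of the same size. When no data point is negatively aligned with the full log-likelihood, the new bound certifies constant relative error with $O(\log(1/\tau))$ points for fixed $\epsilon$. The earlier bound can require $\Omega(1/\tau)$ points. Theorem 3.3 extends the exact result to arbitrary warm starts, so it can be combined with any other construction. Section 4 treats two statistical examples in which our bounds are informative at sizes where neither the original bound nor recent spectral bounds are.

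## 2. Bayesian Coresets

### 2.1. Background

A *dataset* is a finite list of nonzero vectors $\mathcal L_1,\dots,\mathcal L_N$ in a real Hilbert space, with $\mathcal L=\sum_n\mathcal L_n\ne0$. Write $\mathcal L(w)=\sum_nw_n\mathcal L_n$. A *coreset of size $M$* is a vector $w\ge0$ with at most $M$ nonzero entries. Its relative error is $\|\mathcal L(w)-\mathcal L\|/\|\mathcal L\|$.

Let $\ell=\mathcal L/\|\mathcal L\|$ and $\ell_n=\mathcal L_n/\|\mathcal L_n\|$. GIGA starts at the $\ell_n$ closest to $\ell$. At iteration $t$, let $d_t$ and $d_{tn}$ be the normalized components of $\ell$ and $\ell_n$ orthogonal to the current iterate, with $0/0=0$. GIGA selects an index maximizing $\langle d_t,d_{tn}\rangle$ and moves to the point closest to $\ell$ on the arc toward that $\ell_n$. After $M$ selections it returns the optimal multiple of its iterate.

We call $\langle x,\ell\rangle$ the *height* of $x$, and write $x^\perp=x-\langle x,\ell\rangle\ell$. If some $\ell_n=\ell$, the first iterate is exact, so we exclude that case. Vectors with $\ell_n=-\ell$ are never selected, and we omit them from maxima and minima over $n$. For the others, define

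$$
q_n=\frac{\mathcal L_n}{\|\mathcal L_n^\perp\|}=h_n\ell+e_n,\qquad e_n\perp\ell,\quad\|e_n\|=1,
$$

and let $V$ be the span of the $e_n$. The four constants of Campbell and Broderick (2018) are

$$
\begin{aligned}
\eta&=\sqrt{1-\big(\max_n\langle\ell_n,\ell\rangle\big)^2},&
\tau^{-1}&=\min\Big\{\|s\|_1:\ s\ge0,\ \sum_ns_n\ell_n=\ell\Big\},\\
\epsilon&=\min_{u\in V,\ \|u\|=1}\ \max_n\langle u,e_n\rangle,&
\beta&=\min\big\{0,\ \min_n\langle\ell_n,\ell\rangle\big\}.
\end{aligned}
$$

Their definition of $\epsilon$ uses the cone generated by the $e_n$. This cone equals $V$ because $\sum_n\|\mathcal L_n^\perp\|e_n=0$. Also $\max_n\langle\ell_n,\ell\rangle\ge\tau$, so $\eta^2\le1-\tau^2$.

Fix numbers

$$
0<\tau<1,\qquad 0<\eta\le\sqrt{1-\tau^2},\qquad 0<\epsilon<1,\qquad -1<\beta\le0.
$$

Let $\mathcal C$ be the class of datasets whose first constant is at most $\eta$ and whose other constants are at least $\tau,\epsilon,\beta$. Throughout, we write

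$$
a=\frac{\tau^2}{1-\tau^2},\qquad b=\frac{-\beta}{\sqrt{1-\beta^2}},\qquad \nu=\sqrt{1-\epsilon^2},\qquad K_1=\eta^{-2}-1\ \ge a .
$$

Geometric convergence to an interior target is classical for Frank–Wolfe methods (Guélat and Marcotte, 1986; Beck and Teboulle, 2004). It also holds for approximate Carathéodory algorithms (Mirrokni et al., 2017; Combettes and Pokutta, 2023), and there are conic counterparts (Locatello et al., 2017). These geometric rates are upper bounds for particular algorithms. To our knowledge, the minimax error over $\mathcal C$ has not been determined.

Other guarantees use different information. Carathéodory's theorem gives an exact coreset once $M$ reaches the rank of the data, and Tinarrage (2026) gives sharp dimension-dependent bounds for equal weights. Improving on Hayakawa et al. (2022), Neumayer et al. (2026, Theorem 1.4) obtain coresets of size $O(m)$ with

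$$
\|\mathcal L(w)-\mathcal L\|^2\le\frac{N^2}{m}\sum_{j>m}\mu_j, \tag{1}
$$

where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of the Gram matrix divided by $N$. Campbell (2024) studies the different objective of Kullback–Leibler error.

The closest precedents for our converse come from source coding. Fletcher et al. (2006) derive sparse approximation lower bounds from rate-distortion theory. Jeong and Kim (2009) and Venkataramanan et al. (2014) show that successive encoding attains the optimal exponent for suitable dictionaries. We borrow the use of random codes from this literature. An exact coreset bound also requires control of the weights, since each use of a negatively aligned point loses height. Lemma 3.8 provides that control.

### 2.2. Slack in the Existing Guarantee

Let $B(t)=(\eta^{-2}+\tau^2(t-1))^{-1}$. In our notation, the proof of the main theorem of Campbell and Broderick (2018) bounds the squared relative error of GIGA by

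$$
\bar J_M=B(M\wedge t^\star)\prod_{s=t^\star}^{M-1}\left(1+\frac{\big(\epsilon\sqrt{1-B(s)}-b\sqrt{B(s)}\big)_+^2}{\nu^2}\right)^{-1}, \tag{2}
$$

where $t^\star$ is a switching time independent of $M$. Each factor is their $1-f^2(B(s))$ wherever $f\ge0$. We index the product as their one-step recursion requires; their display is shifted by one.

**Proposition 2.1.** *For any fixed $t^\star\ge1$:*

1. *If $\beta=0$, then $\bar J_M^{-1}\le(1+K_1M)\exp\big(K_1M^2/(2\nu^2)\big)$.*
2. *If $\beta<0$, then $\sqrt{\bar J_M}=\nu^M\exp\big(2\epsilon b\sqrt M/\tau+O(\log M)\big)$ as $M\to\infty$.*

*Proof.* Since $\tau^2\le K_1$, we have $B(s)^{-1}\le1+K_1s$ and $1-B(s)\le K_1s$. The first claim follows from $1+x\le e^x$. For the second, the expression in large parentheses in (2) equals

$$
\nu^{-2}\Big(1-\frac{2\epsilon b}{\tau\sqrt s}+O(1/s)\Big).
$$

Take logarithms and sum over $s$. ∎

Thus, for $\beta=0$, $\eta^2=1-\tau^2$ and fixed $\epsilon$, the bound (2) needs $M=\Omega(1/\tau)$ to certify relative error $1/2$. For $\beta<0$, it exceeds $\nu^M$ by a superpolynomial factor. The next section removes both losses.

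## 3. GIGA Is Exactly Minimax

Section 3.1 introduces coordinates in which one step has a simple form, and Section 3.2 bounds the progress of GIGA. Section 3.3 constructs datasets on which no coreset can make more progress. Section 3.4 combines these facts to prove the results below.

Define

$$
G(\kappa)=\kappa+\frac{(\epsilon\sqrt\kappa-b)_+^2}{1-\epsilon^2},\qquad K_{t+1}=\max\{K_t+a,\ G(K_t)\}. \tag{3}
$$

We write $G^m$ for the $m$-fold iterate of $G$.

**Theorem 3.1.** *Let $M\ge1$.*

1. *On every dataset in $\mathcal C$, the output of $M$ iterations of GIGA satisfies*
$$
\|\mathcal L(w)-\mathcal L\|\le\frac{\|\mathcal L\|}{\sqrt{1+K_M}}.
$$
2. *For every $c<1$ there is a dataset in $\mathcal C$ on which, for all $1\le t\le M$, every coreset of size $t$ satisfies*
$$
\|\mathcal L(w)-\mathcal L\|\ge\frac{c\,\|\mathcal L\|}{\sqrt{1+K_t}}.
$$
*If $\beta=0$, this remains true when negative weights are allowed.*

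*Consequently,*

$$
\sup_{\mathcal C}\ \min_{w\ge0,\ \|w\|_0\le M}\frac{\|\mathcal L(w)-\mathcal L\|}{\|\mathcal L\|}=\frac1{\sqrt{1+K_M}}.
$$

The new bound is never worse than (2). Indeed, $J_t=(1+K_t)^{-1}$ is at most $B(t)$ because $a\ge\tau^2$. By (3), $J_{t+1}/J_t$ is at most the factor in (2) with $J_t$ in place of $B(t)$, and that factor is nondecreasing in its argument.

The following corollary, proved in Appendix A, solves the recursion.

**Corollary 3.2.**

1. *We have $K_M=\max_{1\le j\le M}G^{M-j}\big(K_1+(j-1)a\big)$. In particular, if $\beta=0$,*
$$
K_M=\max_{1\le j\le M}\big(K_1+(j-1)a\big)\,\nu^{-2(M-j)}.
$$
2. *For fixed constants, the minimax error is $\Theta(\nu^M)$.*
3. *Suppose $\eta^2=1-\tau^2$ and $\epsilon\le1/2$. For $0<\delta<1$, put $\kappa_\delta=\delta^{-2}-1$ and $\kappa_*=(b+\nu\sqrt a)^2/\epsilon^2$. Up to universal constant factors, the least size that guarantees relative error $\delta$ on $\mathcal C$ is*
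$$
1+\frac{\min\{\kappa_\delta,\kappa_*\}}a+\frac1{\epsilon^2}\log_+\frac{\kappa_\delta}{\kappa_*}.
$$

For $\beta=0$, the dependence on $1/\tau$ is therefore logarithmic. For $\beta<0$, a slow phase of order $b^2/(a\epsilon^2)$ is unavoidable for any construction.

The converse holds in a more general form, which allows arbitrary knowledge of part of the data. Fix a unit vector $\ell$ and a finite family $\mathcal F$ of vectors whose cone contains $\ell$. Assume that no member is a multiple of $\ell$, and that each has cosine at least $\beta$ with $\ell$. A *completion* of $\mathcal F$ is a dataset, possibly in a larger space, such that:

- its normalized sum is $\ell$;
- it contains a positive multiple of each member of $\mathcal F$;
- its last two constants are at least $\epsilon$ and $\beta$.

Define $k_j$ so that $(1+k_j)^{-1/2}$ is the least distance from $\ell$ to a nonnegative combination of at most $j$ members of $\mathcal F$.

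**Theorem 3.3.** *Suppose $k_M<\infty$. The supremum, over completions of $\mathcal F$, of the least relative error at size $M$ is*

$$
\Big(1+\max_{1\le j\le M}G^{M-j}(k_j)\Big)^{-1/2}.
$$

*For a maximizing $j$, this guarantee is attained by $M-j$ iterations of GIGA, started from the better of the best $j$-term combination of $\mathcal F$ and the best single data point.*

### 3.1. Cotangent Coordinates

For a vector of positive height, let

$$
\kappa(x)=\frac{\langle x,\ell\rangle^2}{\|x^\perp\|^2}\in(0,\infty],
$$

and set $\kappa(x)=0$ otherwise. Projection onto the ray through $x$ gives

$$
\min_{\alpha\ge0}\|\alpha x-\mathcal L\|=\frac{\|\mathcal L\|}{\sqrt{1+\kappa(x)}}. \tag{4}
$$

Coreset construction thus amounts to maximizing $\kappa$. The next lemma is used in both halves of Theorem 3.1.

**Lemma 3.4.** *Let $x=r\ell+u$ and $q=h\ell+e$, where $r>0$ and $u,e$ are unit vectors orthogonal to $\ell$. Put $\rho=-\langle u,e\rangle$ and $A=h+\rho r$, and assume $|\rho|<1$. For all $s\ge0$,*

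$$
\kappa(x+sq)\le r^2+\frac{A_+^2}{1-\rho^2}.
$$

*If $h\le r$, equality holds for some $s\ge0$.*

*Proof.* We have

$$
\langle x+sq,\ell\rangle=r(1-s\rho)+sA,\qquad\|(x+sq)^\perp\|^2=(1-s\rho)^2+s^2(1-\rho^2).
$$

Bound $A$ by $A_+$ and apply Cauchy–Schwarz to obtain the inequality.

If $A\le0$, equality holds at $s=0$. Suppose $A>0$ and $h\le r$. Then $r+\rho h>0$: for $\rho\ge0$ it equals $r(1-\rho^2)+\rho A$, and for $\rho<0$ it is at least $r(1+\rho)$. With $s=A/(r+\rho h)$,

$$
\Big(1-s\rho,\ s\sqrt{1-\rho^2}\Big)=\frac{1-\rho^2}{r+\rho h}\Big(r,\ \frac A{\sqrt{1-\rho^2}}\Big),
$$

so Cauchy–Schwarz is an equality. ∎

### 3.2. Progress of One Iteration

For $r\ge0$ and a unit vector $u\in V$, write

$$
\rho_n=-\langle u,e_n\rangle,\qquad A_n=h_n+\rho_nr.
$$

For $v\ge0$, let $S(v)=\sum_nv_n\|\mathcal L_n^\perp\|$.

**Lemma 3.5.** *For every $v\ge0$,*

$$
S(v)\max_nA_n\ge\langle\mathcal L(v),\ell\rangle-r\|\mathcal L(v)^\perp\|. \tag{5}
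$$

*In particular, $\max_nA_n>0$, and $\max_nA_n\ge\sqrt a$ for datasets in $\mathcal C$.*

*Proof.* We have $\|\mathcal L_n^\perp\|A_n=\langle\mathcal L_n,\ell-ru\rangle$. For an omitted vector with $\ell_n=-\ell$, the inner product on the right is negative. Multiplying by $v_n$ and summing proves (5).

Now choose $v$ with $\mathcal L(v)=\ell$. Then $S(v)\max_nA_n\ge1$, which gives positivity. In $\mathcal C$ we may also require $\sum_nv_n\|\mathcal L_n\|\le1/\tau$. The triangle inequality for the planar vectors $v_n(\langle\mathcal L_n,\ell\rangle,\|\mathcal L_n^\perp\|)$ gives $\sqrt{1+S(v)^2}\le1/\tau$. Hence $S(v)\le1/\sqrt a$. ∎

**Lemma 3.6.** *Suppose the current iterate of GIGA is a positive multiple of $x=r\ell+u$, with $\|u\|=1$ and $r\ge\max_nh_n$. The next iterate $x'$ satisfies*

$$
\kappa(x')=r^2+\max_{n:\,A_n>0}\frac{A_n^2}{1-\rho_n^2}, \tag{6}
$$

*where division by zero gives $\infty$. If the last two constants of the dataset are at least $\epsilon$ and $\beta$, then $\kappa(x')\ge G(r^2)$. In $\mathcal C$ we also have $\kappa(x')\ge r^2+a$.*

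*Proof.* Here $r>0$ and $d_t=(\ell-ru)/\sqrt{1+r^2}$. The component of $q_n$ along $d_t$ is $A_n/\sqrt{1+r^2}$. Its component orthogonal to both $\ell$ and $u$ has norm $\sqrt{1-\rho_n^2}$. Therefore

$$
\langle d_t,d_{tn}\rangle=\frac{A_n}{\sqrt{A_n^2+(1+r^2)(1-\rho_n^2)}}.
$$

Some $A_n$ is positive by Lemma 3.5, so GIGA selects a maximizer in (6).

For the selected index, $\rho_n=-1$ is impossible, since it gives $A_n=h_n-r\le0$. If $\rho_n=1$, then $x+q_n=A_n\ell$ and the step is exact. In all other cases, Lemma 3.4 gives (6).

Some index has $\rho_n\ge\epsilon$, and every index has $h_n\ge-b$. This proves the bound involving $G$. The bound involving $a$ follows from Lemma 3.5. ∎

Equation (6) is the cost recursion of Campbell and Broderick (2018) in different coordinates, and $G$ corresponds to their function $f$. Our upper bound gains from replacing $\tau^2$ by $a$, and from evaluating each step at the current bound instead of at $B(t)$. It remains to show that nothing more can be gained.

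### 3.3. Hard Datasets

We will complete a family by adding vectors $-b\ell+e$, where $e$ ranges over a spherical code. The code must cover the sphere, while its small subsets remain far from linearly dependent.

Fix a subspace $U\subset\mathbb R^D$. For unit vectors $e_1,\dots,e_m$ and $I\subseteq[m]$, let $\operatorname{vol}(I)$ be the volume of the parallelepiped spanned by the projections of $(e_i)_{i\in I}$ onto $U^\perp$. Set $\operatorname{vol}(\emptyset)=1$. Call the tuple *$\nu'$-spread* if

$$
\operatorname{vol}(I)\ge(\nu')^{|I|}\quad\text{for every }I\subseteq[m].
$$

**Lemma 3.7.** *Fix $M$, $\dim U\ge1$ and $0<\nu'<\nu$. For all large $D$, there is a finite set $E$ of unit vectors in $\mathbb R^D$ such that:*

1. *$\max_{e\in E}\langle u,e\rangle\ge\epsilon$ for every unit vector $u\in\mathbb R^D$;*
2. *every tuple of at most $M$ distinct members of $E$ is $\nu'$-spread.*

The proof is a random construction, given in Appendix A.

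A volume bound controls only a product of successive distances. A coreset might still contain several mildly correlated vectors whose joint cancellation is much stronger than any one greedy step allows. The next lemma shows that such a combination can always be replaced by a sequential one. The new vectors need not belong to $E$.

**Lemma 3.8 (Rearrangement).** *Let $\nu'>0$ and $z=\sum_{i=1}^mc_ie_i$, where $c_i\ge0$ and $(e_i)$ is $\nu'$-spread. There are unit vectors $e'_1,\dots,e'_{m'}$ and weights $c'_i>0$, with $m'\le m$, such that*

$$
z=\sum_ic'_ie'_i,\qquad\sum_ic'_i\le\sum_ic_i,
$$

*and*

$$
\operatorname{dist}\big(e'_i,\ U+\operatorname{span}(e'_1,\dots,e'_{i-1})\big)\ge\nu'\quad\text{for every }i. \tag{7}
$$

*Proof.* Consider all nonnegative representations of $z$ by $\nu'$-spread tuples of length at most $m$. By compactness, one has minimal total weight. Subtuples remain spread, so we may assume that all its weights are positive. Denote this representation again by $(c_i,e_i)$. We show that it can be ordered to satisfy (7).

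Let

$$
\phi(I)=\log\operatorname{vol}(I)-|I|\log\nu'\ \ge0,
$$

and call $I$ *tight* if $\phi(I)=0$. For $i\notin I$, the ratio $\operatorname{vol}(I\cup\{i\})/\operatorname{vol}(I)$ is the distance from $e_i$ to $U+\operatorname{span}(e_j:j\in I)$. This distance is nonincreasing in $I$, so $\phi$ is submodular. Since $\phi\ge0$, unions and intersections of tight sets are tight.

*Any two distinct indices are separated by a tight set.* Suppose that no tight set contains exactly one of $i$ and $j$. The vectors $e_i,e_j$ are linearly independent, with angle $\omega\in(0,\pi)$ between them. Rotate both through a small angle $\theta$ in their common plane, leaving the other vectors fixed.

The exterior product $e_i\wedge e_j$ is unchanged. Hence $\operatorname{vol}(I)$ is unchanged whenever $I$ contains both indices or neither. Every other constraint has strict slack. The tuple therefore remains spread for small $|\theta|$.

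The vector $y=c_ie_i+c_je_j$ has positive coefficients $c_i(\theta),c_j(\theta)$ in the rotated pair. If $g(\theta)$ is the unit bisector of that pair, then

$$
c_i(\theta)+c_j(\theta)=\frac{\langle y,g(\theta)\rangle}{\cos(\omega/2)}.
$$

Since $g''=-g$, the second derivative at zero is $-(c_i+c_j)<0$. Some small rotation thus reduces the total weight, contradicting minimality.

*Ordering the vectors.* Take a maximal chain of tight sets

$$
\emptyset=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_p.
$$

Each difference $I_l\setminus I_{l-1}$ is a singleton. Otherwise a tight set $Z$ would separate two of its elements, and $I_{l-1}\cup(Z\cap I_l)$ would refine the chain. By maximality, $I_p$ contains every tight set. Separation then shows that at most one index lies outside $I_p$.

Order the indices along the chain, putting any remaining index last. Every proper initial segment is tight, so each ratio of successive volumes is at least $\nu'$. This is (7). ∎

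The passage from tight sets to a chain is standard for polymatroids (Edmonds, 1970), and it underlies the optimality of successive decoding in Tse and Hanly (1998). Here the rotation is what forces the chain to be complete.

Let $G_{\epsilon'}$ denote the map $G$ with $\epsilon'$ in place of $\epsilon$.

**Proposition 3.9.** *Let $\mathcal F$ be as in Theorem 3.3, and let $\epsilon<\epsilon'<1$. There is a completion on which every coreset of size $t\le M$ satisfies*

$$
\kappa(\mathcal L(w))\le\max_{1\le j\le t}G_{\epsilon'}^{\,t-j}(k_j).
$$

*Proof.* Let $U=\operatorname{span}\{x^\perp:x\in\mathcal F\}$ and $\nu'=\sqrt{1-\epsilon'^2}$. Embed $U$ in a space $\mathbb R^D$ orthogonal to $\ell$, and take $E$ from Lemma 3.7. Add to $\mathcal F$ the vectors $-b\ell+e$ for $e\in E$.

We first choose their lengths. Start with the sum $y$ of all the old and new vectors. The covering property implies that the cone of $E$ is $\mathbb R^D$. We can therefore cancel $y^\perp$ by adding a nonnegative combination of the new vectors. Next add a large multiple of a nonnegative representation of $\ell$ by $\mathcal F$. This expresses a positive multiple of $\ell$ as a strictly positive combination of all the vectors. Take its terms as the dataset. The new vectors have cosine $\beta$ with $\ell$, and $E$ has the required covering property, so this is a completion.

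Now write a coreset of size $t$ as

$$
\mathcal L(w)=x_0+\sum_{i=1}^mc_i(-b\ell+e_i),
$$

where $x_0$ uses $j$ members of $\mathcal F$ and $j+m\le t$. If $x_0$ has nonpositive height, then $\kappa(\mathcal L(w))=0$. Otherwise $j\ge1$ and $\kappa(x_0)\le k_j<\infty$.

Apply Lemma 3.8 to $\sum_ic_ie_i$, and set

$$
x_i=x_0+\sum_{l\le i}c'_l(-b\ell+e'_l).
$$

Then $x_{m'}^\perp=\mathcal L(w)^\perp$. Since $b\ge0$ and the total weight has not increased, the height of $x_{m'}$ is at least that of $\mathcal L(w)$. Thus $\kappa(\mathcal L(w))\le\kappa(x_{m'})$.

By (7), every $x_i^\perp$ is nonzero. The cosine between $x_{i-1}^\perp$ and $e'_i$ is at most $\epsilon'$ in absolute value. If $x_{i-1}$ has positive height, Lemma 3.4 gives

$$
\kappa(x_i)\le G_{\epsilon'}(\kappa(x_{i-1})).
$$

Otherwise $\kappa(x_i)=0$, and the same inequality holds. The map $G_{\epsilon'}$ is increasing and satisfies $G_{\epsilon'}(\kappa)\ge\kappa$. Since $m'\le t-j$, iteration proves the claim. ∎

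### 3.4. Minimax Guarantee

*Proof of Theorem 3.1.* The first iterate of GIGA has $r=\max_nh_n$ and $\kappa\ge K_1$. Since $\kappa$ never decreases, Lemma 3.6 applies until the iterate is exact. The map $\kappa\mapsto\max\{\kappa+a,G(\kappa)\}$ is increasing, so the $t$-th iterate has $\kappa\ge K_t$. Equation (4) proves part 1.

For part 2, take $R>M$. Let $f_1,\dots,f_R$ be the unit vertices of a centered regular simplex orthogonal to $\ell$. Let $f_0$ be a unit vector orthogonal to these and to $\ell$. Set

$$
\mathcal F=\{\sqrt{K_1}\,\ell+f_0\}\cup\{\sqrt a\,\ell+f_i:1\le i\le R\}.
$$

The first vector makes an acute angle with $\ell$ whose sine is $\eta$. The others, after normalization, average to $\tau\ell$. Every completion of $\mathcal F$ therefore belongs to $\mathcal C$.

Distinct simplex vertices have inner product $-1/(R-1)$. The Gram matrix of any $j\le M$ of the vectors $f_0,\dots,f_R$ consequently has least eigenvalue at least $(R-M)/(R-1)$. Cauchy–Schwarz and $K_1\ge a$ give

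$$
k_j\le\frac{R-1}{R-M}\big(K_1+(j-1)a\big). \tag{8}
$$

Insert (8) into Proposition 3.9. As $R\to\infty$ and $\epsilon'\downarrow\epsilon$, the resulting bound converges to

$$
\max_{1\le j\le t}G^{t-j}\big(K_1+(j-1)a\big)=K_t
$$

for each $t\le M$, by continuity and Corollary 3.2. Equation (4) proves the lower bound.

Finally, suppose $\beta=0$. The estimate (8) also holds for signed combinations. The code vectors have height zero, so a negative coefficient can be absorbed by replacing $e_i$ with $-e_i$. This preserves all volumes, and the proof of Proposition 3.9 applies unchanged. ∎

*Proof of Theorem 3.3.* The specified starting point uses at most $j$ data points and has $\kappa\ge k_j$ and $r\ge\max_nh_n$. Lemma 3.6 gives $\kappa\ge G^{M-j}(k_j)$ after $M-j$ iterations. The converse follows from Proposition 3.9 as $\epsilon'\downarrow\epsilon$. ∎

The upper bound does not need an optimal warm start. Suppose any construction, such as the one behind (1), gives relative error $\delta<1$ with $j$ points. Then the recursion (3) may be restarted at time $j$ from $\delta^{-2}-1$.

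## 4. Examples

We consider analytic versions of the two synthetic problems studied by Campbell and Broderick (2018).

### 4.1. Gaussian Mean Inference

Fix $p\ge6$, and let $y_1,\dots,y_N$ be independent draws from $\mathcal N(\theta_0,I_p)$. Under a flat prior, the posterior is $\pi=\mathcal N(\bar y,I_p/N)$. Use the Fisher norm $\|g\|^2=\mathbb E_\pi\|\nabla g\|^2$.

**Proposition 4.1.** *For fixed $M$, the relative error of GIGA is*

$$
O_P\Big(N^{1/2}(\log N/N)^{(M-1)/(p-1)}\Big).
$$

*In particular, it tends to zero in probability when $M>(p+1)/2$. In contrast, $\bar J_M\to1$ in probability whenever $M\le N^{1/2-2/(p-1)}$.*

*Proof.* The log-likelihoods have the same Gram matrix as the vectors $(y_n-\bar y,\sqrt{p/N})$. Hence

$$
e_n=\frac{y_n-\bar y}{\|y_n-\bar y\|},\qquad h_n=\frac{\sqrt{p/N}}{\|y_n-\bar y\|},\qquad\beta=0.
$$

With probability tending to one, a constant fraction of the observations satisfy $\|y_n-\theta_0\|\ge1$. Their directions from $\theta_0$ are independent and uniform. A cap of small radius $s$ has measure of order $s^{p-1}$, so a union bound over a net gives covering radius $O_P((\log N/N)^{1/(p-1)})$. Recentering at $\bar y$ moves these directions uniformly by $O_P(N^{-1/2})$. Therefore $\nu=O_P((\log N/N)^{1/(p-1)})$. The error bound follows from $K_M\ge h_1^2\nu^{-2(M-1)}$.

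For the last claim, $N$ caps of radius $\arcsin\nu$ cover the sphere, so $\nu^{-1}=O(N^{1/(p-1)})$. A union bound using $\mathbb P(\|y_n-\bar y\|\le s)=O(s^p)$ gives $K_1=O_P(N^{-1+2/p})$. In the stated range of $M$,

$$
K_1M^2/\nu^2=O_P\big(N^{2/p-2/(p-1)}\big)=o_P(1).
$$

Apply Proposition 2.1. ∎

Here Carathéodory's theorem asks for $p+1$ points, about twice as many. For $m<p$, the spectral bound (1) has order $N^2$, whereas $\|\mathcal L\|^2=pN$.

### 4.2. Randomly Signed Vector Sums

The four constants are uninformative for some easy datasets. If the $\mathcal L_n$ are linearly independent, then $\tau=\|\mathcal L\|/\sum_n\|\mathcal L_n\|$. The $e_n$ form a simplex in the unit ball of an $(N-1)$-dimensional space, so $\epsilon\le1/(N-1)$. When the sum has square-root cancellation, even the sharp recursion (3) certifies essentially no progress after the first step until $M$ is of order $N$.

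The one-step identity gives a bound that avoids these constants. It is a nonnegative version, with both coefficients equal to one, of the oracle inequalities for relaxed greedy algorithms in Barron et al. (2008) and Temlyakov (2008).

**Lemma 4.2.** *For every dataset and every $v\ge0$, the output of $M$ iterations of GIGA satisfies*

$$
\|\mathcal L(w)-\mathcal L\|\le\|\mathcal L(v)-\mathcal L\|+\frac{S(v)}{\sqrt M}.
$$

*Proof.* Assume the output is not exact, and let $r^2$ be its value of $\kappa$. Put $z=\mathcal L(v)$ and $X=\langle z,\ell\rangle-r\|z^\perp\|$.

If $X>0$, then (5), (6) and the monotonicity of $\kappa$ show that each step increases $\kappa$ by at least $X^2/S(v)^2$. For the first step, apply (5) with its parameter $r$ set to zero. Hence $X\le rS(v)/\sqrt M$. This also holds when $X\le0$. By Cauchy–Schwarz,

$$
\|\mathcal L\|=\langle\mathcal L-z,\ell\rangle+r\|z^\perp\|+X\le\sqrt{1+r^2}\Big(\|\mathcal L-z\|+\frac{S(v)}{\sqrt M}\Big).
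$$

Now use (4). ∎

**Theorem 4.3.** *Let $x_1,\dots,x_N$ be arbitrary nonzero vectors whose Gram matrix $\Gamma$ has eigenvalues $\lambda_j$. Let $\mathcal L_n=s_nx_n$, where the $s_n$ are independent uniform signs, and return $w=0$ if $\mathcal L=0$. Put $\gamma=\max\{\operatorname{tr}\Gamma/M,\ \max_n\|x_n\|^2\}$. Then $M$ iterations of GIGA give*

$$
\mathbb E\|\mathcal L(w)-\mathcal L\|^2\le13\sum_j\min\{\lambda_j,\gamma\}.
$$

*Proof.* We turn ridge regression coefficients into nonnegative weights. Define

$$
P=\Gamma(\Gamma+\gamma I)^{-1},\qquad z_n=\sum_{m\ne n}P_{nm}s_m,\qquad v_n=P_{nn}+2(s_nz_n)_+\ \ge0.
$$

Then $s_nv_n=(Ps)_n+s_n|z_n|$, so

$$
\mathcal L(v)-\mathcal L=\sum_n\big((P-I)s\big)_nx_n+\sum_ns_n|z_n|x_n. \tag{9}
$$

Set

$$
Q_1=\sum_j\frac{\lambda_j\gamma^2}{(\lambda_j+\gamma)^2},\qquad Q_2=\gamma\operatorname{tr}P^2.
$$

The first sum in (9) has mean squared norm $Q_1$.

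For the second sum, $\mathbb Ez_n^2=\sum_{m\ne n}P_{nm}^2$. Given $n\ne m$, condition on all signs except $s_n$ and $s_m$. The variables $s_m|z_n|$ and $s_n|z_m|$ are then independent, and each has mean at most $|P_{nm}|$ in absolute value. Thus

$$
\big|\mathbb E\,s_ns_m|z_n||z_m|\big|\le P_{nm}^2.
$$

Since every entry of $\Gamma$ is at most $\gamma$ in absolute value, the second sum has mean squared norm at most $2Q_2$.

Finally, $\|v\|_2\le\|Ps\|_2+\|z\|_2$ gives $\mathbb E\|v\|_2^2\le4\operatorname{tr}P^2$. As $S(v)^2\le\|v\|_2^2\operatorname{tr}\Gamma$, the last term in Lemma 4.2 has mean square at most $4Q_2$. Minkowski's inequality and Cauchy–Schwarz yield

$$
\mathbb E\|\mathcal L(w)-\mathcal L\|^2\le\big(\sqrt{Q_1}+(2+\sqrt2)\sqrt{Q_2}\big)^2\le13(Q_1+Q_2)=13\sum_j\frac{\lambda_j\gamma}{\lambda_j+\gamma}.
$$

Each summand is at most $\min\{\lambda_j,\gamma\}$. ∎

For unit vectors and $M\le N$, this reads

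$$
\frac{\mathbb E\|\mathcal L(w)-\mathcal L\|^2}{\mathbb E\|\mathcal L\|^2}\le13\sum_j\min\{\mu_j,1/M\}.
$$

If $\mu_j\asymp j^{-2}$, the right side is $O(M^{-1/2})$, uniformly in $N$. The spectral bound (1) gives order $N/M^2$ for the same ratio, which is uninformative until $M$ has order $\sqrt N$.

## 5. Conclusion

In terms of the four constants of its original analysis, GIGA has exactly the worst-case error of an exhaustive search over coresets. That error is $(1+K_M)^{-1/2}$, and an analogous exact formula holds for arbitrary warm starts.

The minimax statement places no restriction on $N$ or on the dimension, and our hard datasets are large. Exponential size is necessary. A dataset with no exact coreset of size $M$ has $\dim V\ge M$, and each covering cap occupies at most a fraction $\nu^{\dim V-1}/2$ of the sphere in $V$. Hence $N\ge2\nu^{-(M-1)}$. We have not determined the exact minimax error for a prescribed $N$, and we do not claim that the rate in Theorem 4.3 is optimal.

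## A. Technical Results and Proofs

*Proof of Corollary 3.2.* By monotonicity, $K_M\ge G^{M-j}(K_1+(j-1)a)$ for every $j$. Both $K_t$ and $\kappa\mapsto G(\kappa)-\kappa$ are nondecreasing. Once the second branch of (3) attains the maximum, it therefore continues to do so, and equality holds for some $j$. When $b=0$, we have $G(\kappa)=\kappa/\nu^2$. This proves part 1.

For part 2, $G(\kappa)\le\kappa/\nu^2$ and part 1 give

$$
K_M\le\nu^{-2M}\sup_{j\ge1}\big(K_1+(j-1)a\big)\nu^{2j}=O(\nu^{-2M}).
$$

For the reverse bound, put $r_0=2b/\epsilon$. If $r\ge r_0$, then

$$
G(r^2)=\frac{(r-\epsilon b)^2}{\nu^2}+b^2.
$$

Since $\nu\le1-\epsilon^2/2$, we have $\epsilon b+\nu r_0\le r_0$. Hence

$$
\sqrt{G(r^2)}-r_0\ge\frac{r-r_0}\nu.
$$

Because $K_t\ge ta$, eventually $\sqrt{K_t}>r_0$. Iterating from that time gives $K_M=\Omega(\nu^{-2M})$.

For part 3, note that $K_1=a$ and $\kappa_*\ge3a$. The increment $K_{t+1}-K_t$ is always at least $a$, and equals $a$ when $K_t\le\kappa_*$. If $K_t\ge4\kappa_*$, then $b\le\epsilon\sqrt{K_t}/2$, so the increment is at least $\epsilon^2K_t/4$. These facts give the stated upper bound on the first $M$ with $K_M\ge\kappa_\delta$. They also show that any such $M$ is at least $\min\{\kappa_\delta,\kappa_*\}/a$.

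Finally, $K_{t+1}\le\nu^{-2}\max\{K_t,\kappa_*\}$ implies $K_M\le\nu^{-2M}\kappa_*$. Since $\log\nu^{-2}\le2\epsilon^2$, we need $M\ge\log_+(\kappa_\delta/\kappa_*)/(2\epsilon^2)$. Together with $M\ge1$, this proves the lower bound. ∎

*Proof of Lemma 3.7.* Choose $\nu'<\nu_1<\nu_2<\nu$, and put $\epsilon_2=\sqrt{1-\nu_2^2}>\epsilon$. Let $E$ consist of $n=\lceil\nu_1^{-D}\rceil$ independent uniform unit vectors. We show that each property holds with probability tending to one as $D\to\infty$.

For a fixed unit vector $u$ and a uniform unit vector $e$,

$$
\mathbb P(\langle u,e\rangle\ge\epsilon_2)=\frac{\int_0^{\arcsin\nu_2}\sin^{D-2}\theta\,d\theta}{\int_0^\pi\sin^{D-2}\theta\,d\theta}\ge\frac1\pi\int_0^{\nu_2}s^{D-2}\,ds\ge\frac{\nu_2^D}{\pi D}.
$$

Take an $(\epsilon_2-\epsilon)$-net of the sphere with at most $(3/(\epsilon_2-\epsilon))^D$ points. The probability that some net point has inner product below $\epsilon_2$ with all of $E$ is at most

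$$
\Big(\frac3{\epsilon_2-\epsilon}\Big)^D\exp\Big(-\frac{(\nu_2/\nu_1)^D}{\pi D}\Big)\longrightarrow0.
$$

Outside this event, the first property holds.

For the second property, let $c=\dim U+M$ and fix $m\le M$ of the random vectors. Their projected volume is $Z_1\cdots Z_m$, where $Z_i$ is the distance from the $i$-th vector to the span of $U$ and its predecessors. Almost surely that span has dimension $g=\dim U+i-1$, with $1\le g<c$. Conditionally on the predecessors,

$$
Z_i^2\sim\operatorname{Beta}\big((D-g)/2,\ g/2\big).
$$

Writing $\mathrm B$ for the beta function, we obtain

$$
\mathbb E\big[Z_i^{-(D-c)}\mid\text{predecessors}\big]=\frac{\mathrm B\big((c-g)/2,\ g/2\big)}{\mathrm B\big((D-g)/2,\ g/2\big)}\le CD^{c/2},
$$

where $C$ depends only on $c$. Markov's inequality gives

$$
\mathbb P\big(Z_1\cdots Z_m<(\nu')^m\big)\le\big(CD^{c/2}(\nu')^{D-c}\big)^m.
$$

By a union bound, the second property fails with probability at most

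$$
\sum_{m=1}^M\big(nCD^{c/2}(\nu')^{D-c}\big)^m.
$$

This tends to zero because $\nu'<\nu_1$. ∎
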